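# Media Streaming with Few Connections to a Costly Server: Nested Thresholds and a log\* Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver plays an infinite media stream from a free server whose mean rate exceeds the playback rate. It may add a costly server to keep the interruption probability below a target $\epsilon$. We ask how many times it must connect to the costly server in order to pay nearly the minimum expected cost.

For Poisson arrivals and for the Brownian fluid model, we solve the problem with at most $k$ connections exactly. An optimal policy uses $k$ strictly nested pairs of thresholds, given by a scalar recursion.

We then let the reliability required of the costly server grow, excluding a strip of constant width next to the infeasible region. This reliability is measured on a logarithmic scale by a parameter $\ell$. One connection is more expensive than the unrestricted optimum by a factor $\Gamma\ell$, two by $\Gamma\log\ell$, three by $\Gamma\log\log\ell$, and so on, with an explicit constant $\Gamma$. The factor is bounded if and only if $k\ge\log^*\ell-O(1)$. With $n\to\infty$ further connections, the relative excess cost decays geometrically in the Poisson model and as $n^{-2}$ in the fluid model.

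## I. Introduction

A wireless device can often protect a video stream on a free network by paying for occasional help from a second network. ParandehGheibi, Ozdaglar and Médard [1] model this as a constrained control problem. The Quality of user Experience (QoE) is described by the initial buffer size $D$ and the interruption probability $\epsilon$. The cost is the expected time spent using the costly server.

Two online policies are central to [1]. The *safe* policy connects at the start, fills the buffer to a high level, and disconnects for good. The *risky* policy is connected whenever the buffer is below a threshold. It is much cheaper, and it is shown in [1] to be optimal for a fluid model. However, it has no bound on its number of connections, and in the fluid model it switches infinitely often once the threshold is reached. Every connection requires signaling, and possibly the consent of the user. It is therefore natural to ask what lies between these two policies: *how many connections are needed to obtain the benefit of the risky policy?* Our contributions are as follows.

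First, we find an optimal policy among all those that connect at most $k$ times, including randomized and history-dependent ones. The result holds for every $k$ and every non-degenerate QoE requirement, in both models of [1]. Each successive connection has a lower starting threshold and a higher stopping threshold than the one before.

Second, we compare the optimal cost $V_k$ with the unrestricted optimal cost $V$. Let $\ell$ be the logarithm of the factor by which the costly server must reduce the interruption probability, normalized as in Section IV. As $\ell\to\infty$, outside a strip of constant width next to the infeasible region, we prove that

$$\frac{V_k}{V}\sim\Gamma\,\underbrace{\log\cdots\log}_{k-1}\,\ell\qquad\text{for each fixed }k .$$

We also give an approximation that is uniform in $k$. It shows that the transition to near-optimal cost occurs at $\log^*\ell$ connections, where $\log^*\ell$ is the number of logarithms needed to bring $\ell$ to at most one. A policy that reuses a single pair of thresholds needs at least order $\ell$ connections to stay within a constant factor of $V$.

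Third, in the same regime, we find the rate at which $V_k/V$ tends to one after the transition. Here the fluid model behaves differently from the Poisson model that it approximates.

### A. Related Work

The two-server model is due to [1] and its conference version [2], and it builds on the single-server trade-off in [3]. Combes, Sidi and Elayoubi [4] bound the starvation probability for streaming over several links. Singh and Kumar [5] obtain threshold policies for video quality and transmission power. These works do not study the optimal cost as a function of the number of connections.

Policies with distinct on and off thresholds are classical in drift control with switching costs; see Chernoff and Petkau [6] and Dalang and Vinckenbosch [7]. Loeffen, Martínez Sosa and van Schaik [8] minimize a ruin probability by unrestricted switching between two Lévy processes. A price per switch leads to stationary policies, whereas a hard limit makes the thresholds depend on the remaining budget.

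Problems with finitely many switches are a standard approximation device in optimal switching, as in Djehiche, Hamadène and Popier [9]. Our verification argument has the usual form of iterated optimal stopping. We also use scale functions and the Wiener–Hopf factorization [10], and derive the few facts that we need. What is new here, to our knowledge, is the explicit solution under an interruption constraint and the sharp dependence of the cost on $k$ and $\epsilon$ jointly.

Iterated logarithms are known in other problems with few rounds of interaction. Sağlam and Tardos [11] obtain them for sparse set disjointness. Yavas, Kostina and Effros [12] obtain them in achievability bounds for feedback codes with several decoding times. The idea of making each expensive later stage correspondingly unlikely is shared with these works.

Section II describes the model. Section III gives the optimal policy, and Section IV analyzes its cost. Section V concludes. The main proofs are in the appendices.

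## II. System Model and QoE Metrics

The receiver buffers $D>0$ packets and then plays at unit rate. The arrival rate is $R_0$ with the free server alone ($u_t=0$) and $R_1$ with both servers ($u_t=1$). Throughout, $1<R_0<R_1$ are fixed. In the *Poisson model* the buffer size is

$$Q_t=D+N_t+\int_0^tu_s\,dN^c_s-t,\tag{1}$$

where $N$ and $N^c$ are independent Poisson processes of rates $R_0$ and $R_1-R_0$. In the *fluid model*,

$$dQ_t=(R_{u_t}-1)\,dt+dB_t,\qquad Q_0=D,\tag{2}$$

where $B$ is a standard Brownian motion. All statements apply to both models unless one is named.

A policy $\pi$ is a predictable $\{0,1\}$-valued process $u$, which may use independent randomization. With $\tau_0=\inf\{t:Q_t=0\}$, its interruption probability and cost are

$$p^\pi(D)=\mathbf P(\tau_0<\infty),\qquad J^\pi(D)=\mathbf E\int_0^{\tau_0}u_t\,dt .$$

The policy is *feasible* if $p^\pi(D)\le\epsilon$. Let $V(D,\epsilon)$ be the infimum of the cost over feasible policies.

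**Definition 1.** A policy *uses at most $k$ connections* if $u=\sum_{i=1}^k\mathbf 1_{(\sigma_i,\sigma_i']}$ for stopping times $0\le\sigma_1\le\sigma_1'\le\dots\le\sigma_k'\le\infty$. The set of these policies is $\Pi_k$. The infimum of the cost over feasible policies in $\Pi_k$ is $V_k(D,\epsilon)$.

For $i\in\{0,1\}$, let $\alpha_i$ be the positive root of

$$\gamma_i(\alpha)=\begin{cases}\alpha+R_i(e^{-\alpha}-1),&\text{Poisson model},\\ \alpha^2/2-(R_i-1)\alpha,&\text{fluid model}.\end{cases}\tag{3}$$

Then $\alpha_0<\alpha_1$. We use the positive constants

$$\theta=\frac{\alpha_0}{\alpha_1},\quad \Delta=\alpha_1-\alpha_0,\quad \mu=R_1-1,\quad c=-\gamma_1(\alpha_0),\quad w=\frac1{\gamma_1'(\alpha_1)},\quad \chi=\frac{cw}{\Delta}.\tag{4}$$

In the fluid model, $c=\alpha_0\Delta/2$ and $\chi=\theta$. In the Poisson model, convexity gives $c/\Delta<\gamma_1'(\alpha_1)<1$.

Under the constant control $u\equiv i$, the buffer ever drops by $x$ with probability $e^{-\alpha_ix}$ [1, Lemmas 1 and 2]. The buffer has no downward jumps, and it is largest when $u\equiv1$. Hence a policy that does not connect before the buffer reaches a level $a\le D$ satisfies

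$$p^\pi(D)\ge e^{-\alpha_0(D-a)}e^{-\alpha_1a}.\tag{5}$$

We work in the non-degenerate region

$$\mathcal R=\{(D,\epsilon):e^{-\alpha_1D}<\epsilon<e^{-\alpha_0D}\}.$$

## III. Design of the Optimal Association Policy

### A. Nested Policies

We number connections backwards: connection $k$ is used first and connection $1$ last.

**Definition 2.** Let $0<a_1<\dots<a_k<b_k<\dots<b_1$. The *nested policy* with these thresholds performs the following step for $j=k,k-1,\dots,1$. It waits until $Q_t\le a_j$, connects, and disconnects when $Q_t\ge b_j$. After the last step it uses only the free server.

### B. Choice of the Thresholds

Let $W(r)=0$ for $r<0$. For $r\ge0$, let

$$W(r)=\sum_{i=0}^{\lfloor r\rfloor}\frac{(-R_1(r-i))^i}{i!}e^{R_1(r-i)}\quad\text{(Poisson)},\qquad W(r)=\frac{e^{\alpha_1r}-1}{\mu}\quad\text{(fluid)}.$$

This is the scale function associated with the buffer when both servers are used. For real $r$, put

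$$Z(r)=\int_0^rW(v)\,dv,\qquad Y(r)=e^{\alpha_0r}\Big(\frac1c+\int_0^re^{-\alpha_0v}W(v)\,dv\Big).\tag{6}$$

The design has one parameter $T>0$. Set $\lambda=Y(T)-Z(T)$, which will be the Lagrange multiplier of the interruption constraint. For $b\ge T$, define

$$\kappa(b)=1-\frac{\lambda+Z(b)}{Y(b)},\qquad \Phi(b)=\frac{1-\kappa(b)}{c}e^{\alpha_0b},\qquad U_b(x)=(1-\kappa(b))Y(b-x)-Z(b-x).\tag{7}$$

Starting from $A_0=\lambda$, determine $b_j>T$, $a_j\in(0,b_j)$ and $A_j$ in turn by

$$\Phi(b_j)=A_{j-1},\qquad \alpha_0\frac{Z(b_j-a_j)}{W(b_j-a_j)}=\kappa(b_j),\qquad A_j=e^{\alpha_0a_j}U_{b_j}(a_j).\tag{8}$$

**Theorem 1.**

(a) *For every $T>0$, the recursion (8) has a unique solution, and*

$$0<a_1<a_2<\dots<T<\dots<b_2<b_1 .$$

*Both sequences converge to $T$.*

(b) *Let $\pi_k^T$ be the nested policy formed from the first $k$ pairs. For every $(D,\epsilon)\in\mathcal R$ and $k\ge1$, there is a $T$ for which $\pi_k^T$ has interruption probability exactly $\epsilon$. For any such $T$, the policy $\pi_k^T$ attains $V_k$, and*

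$$V_k(D,\epsilon)=\begin{cases}A_ke^{-\alpha_0D}-\lambda\epsilon,&D\ge a_k,\\ U_{b_k}(D)-\lambda\epsilon,&D\le a_k.\end{cases}$$

(c) *For every $(D,\epsilon)\in\mathcal R$, we have $V_k(D,\epsilon)\downarrow V(D,\epsilon)$ as $k\to\infty$.*

*Proof.* See Appendix A. ∎

A receiver with many connections left thus behaves almost like the risky policy. As its budget shrinks, it waits longer before connecting and buffers more before disconnecting.

## IV. Trade-off Between Cost and Number of Connections

The free server alone gives interruption probability $e^{-\alpha_0D}$. We measure the demand on the costly server by

$$\ell=\frac1{1-\theta}\log\frac{e^{-\alpha_0D}}{\epsilon}.$$

In this section, $(D,\epsilon)$ ranges over any sequence such that

$$\ell\to\infty,\qquad \epsilon\ge C_0e^{-\alpha_1D},\qquad\text{where }C_0=\frac{1+1/\chi}{\theta}.\tag{9}$$

The second condition keeps $D$ at a distance of at least $\alpha_1^{-1}\log C_0$ from the infeasible region. For example, (9) holds as $\epsilon\to0$ if $D=\beta\log(1/\epsilon)$ with $1/\alpha_1<\beta<1/\alpha_0$. In that case $\ell$ is proportional to $\log(1/\epsilon)$.

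### A. A Uniform Approximation

For $r>0$, let

$$q(r)=\Big(1-\alpha_1\frac{Z(r)}{W(r)}\Big)^{-1},\qquad \nu(r)=1-\alpha_0\frac{Z(r)}{W(r)},$$

$$\varphi(r)=q(r)^\theta\nu(r),\qquad \psi(r)=c\,e^{-\alpha_0r}q(r)^\theta\big(\nu(r)Y(r)-Z(r)\big).$$

Lemma 4 shows that $\varphi$ increases from $1$ to $\infty$. We may therefore define $f$ on $[0,\infty)$ by $f(0)=0$ and

$$f\Big(\frac{\log\varphi(r)}{1-\theta}\Big)=\frac{\log\psi(r)}{1-\theta}.\tag{10}$$

This map depends only on the model and the two rates. Write $f^k$ for its $k$-th iterate. The next theorem says that each additional connection applies $f$ once to the logarithm of the cost ratio.

**Theorem 2.** *Under (9),*

$$V\sim C_*\,\epsilon e^{\ell},\qquad\text{where }C_*=\frac{1-\theta}{c}\chi^{-\theta/(1-\theta)},$$

*and*

$$\sup_{k\ge1}\Big|\log\frac{V_k}{V}-f^k(\ell)\Big|\to0 .$$

*Proof.* See Appendix B. ∎

### B. The Number of Connections Needed

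Let $\log_{(j)}$ denote the $j$-fold natural logarithm, with $\log_{(0)}\ell=\ell$. Let $\log^*\ell=\min\{j:\log_{(j)}\ell\le1\}$.

**Theorem 3.** *Assume (9). Let $k\ge1$ vary arbitrarily along the sequence, and put $n=k-\log^*\ell$.*

(a) *If $n\to-\infty$, and in particular if $k$ is fixed, then*

$$\frac{V_k}{V}\sim\Gamma\log_{(k-1)}\ell,\qquad\text{where }\Gamma=\frac{c}{\alpha_0\mu}\chi^{\theta/(1-\theta)} .$$

(b) *If $n$ is bounded, then $V_k/V$ eventually stays in a compact subset of $(1,\infty)$.*

(c) *If $n\to+\infty$, then*

$$\frac{V_k}{V}-1=\begin{cases}\big(1-c/\Delta+o(1)\big)^n,&\text{Poisson model},\\[4pt] \dfrac{9+o(1)}{8\theta n^2},&\text{fluid model}.\end{cases}$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *Under (9), $V_k/V$ is bounded if and only if $k\ge\log^*\ell-O(1)$. It tends to one if and only if $k-\log^*\ell\to\infty$.*

*Proof.* Apply Theorem 3 to subsequences. ∎

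The intuition for part (a) is as follows. The last connection must raise the buffer by order $\ell$, since no help is available afterwards. The preceding connection need only make the last one unlikely, with probability about $1/\ell$. Raising the buffer by order $\log\ell$ achieves this, and the argument repeats.

The variation of the thresholds is essential, as the next result shows.

**Theorem 4.** *There are constants $C_1,C_2>0$ such that the following holds under (9) for large $\ell$. If a feasible policy operates as in Definition 2, but with the same pair $a<b$ for all $k$ connections, then its cost is at least $(C_1\ell/k-C_2)V$.*

*Proof.* Put $a'=\min(a,D)$ and $r=b-a'$. By (5), $\alpha_1a'\ge\ell$. Each connection therefore ends without interruption with probability at least $1/2$, and it then ends at a level at most $b+1$. Consider the event that all $k$ connections end in this way and the buffer empties afterwards. It gives

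$$\epsilon\ge e^{-\alpha_0D}\,2^{-k}e^{-\alpha_0k(r+1)} .$$

Thus $r\ge(1-\theta)\ell/(\alpha_0k)-O(1)$.

The first connection is opened with probability $e^{-\alpha_0(D-a')}\ge\epsilon e^\ell$. By Wald's identity, its mean duration is at least

$$\frac{(1-e^{-\alpha_1a'})b-a'}{\mu}\ge\frac{r/2-1/\alpha_1}{\mu}.$$

The claim follows from $V\sim C_*\epsilon e^\ell$. ∎

### C. Performance Comparison

Under (9), the cost formula for the safe policy in the Poisson model [1, Theorem 4] is asymptotic to $(1-\theta)\ell/(\alpha_0\mu)$. By Theorems 2 and 3, $V_1$ is asymptotic to the same expression multiplied by

$$\epsilon e^\ell=(\epsilon e^{\alpha_1D})^{-\theta/(1-\theta)} .$$

The gap between the safe policy and the optimum thus splits into two factors. Connecting at time zero loses $1/(\epsilon e^\ell)$, which can be a power of $1/\epsilon$. Having only one connection loses $\Gamma\ell$.

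In the fluid model, the map $f$ is elementary. Substitution gives $\varphi(r)=\Lambda(\alpha_1r)$ and $\psi(r)=\Lambda(-\alpha_1r)$, where

$$\Lambda(z)=(1-\theta)\Big(\frac{e^z-1}{z}\Big)^{\theta}+\theta\Big(\frac{e^z-1}{z}\Big)^{\theta-1}.$$

For the rates $R_0=1.05$ and $R_1=1.2$ used in [1], this model has $\theta=1/4$. The approximation $\exp f^k(\ell)$ to $V_k/V$ then takes the following rounded values.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $\ell=10$ | 6.1 | 2.0 | 1.45 | 1.26 |
| $\ell=100$ | 49 | 3.1 | 1.68 | 1.34 |

## V. Conclusions and Future Work

With a limit on the number of connections, an optimal association policy has nested thresholds given by an explicit recursion. In the regime (9), $\log^*\ell-O(1)$ connections are necessary and sufficient for a cost within a constant factor of the optimum. The Poisson and fluid models agree on the location of this transition, but they converge at different rates beyond it.

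Theorem 1 also covers the strip excluded by (9), but we have not derived asymptotics there. Other directions are finite files with $R_0\le1$ and channels with memory, where the optimal thresholds may depend on a second state variable.

## Appendix A: Analysis of the Nested Policy

Under action $i$, the generator of the buffer is

$$\mathcal L_iF(x)=-F'(x)+R_i\big(F(x+1)-F(x)\big)\qquad\text{or}\qquad \mathcal L_iF=\tfrac12F''+(R_i-1)F',$$

according to the model. Differential identities below may fail at isolated points, at which the buffer spends zero time.

Let $g=F'+\alpha_iF$. Then

$$\mathcal L_iF(x)=\int_0^1\big(g(x+v)-g(x)\big)\eta_i(v)\,dv\quad\text{(Poisson)},\qquad \mathcal L_iF=\tfrac12g'\quad\text{(fluid)},\tag{11}$$

where $\eta_i(v)=R_ie^{-\alpha_i(1-v)}$. Since $\gamma_i(\alpha_i)=0$, the function $\eta_i$ is a probability density on $[0,1]$, and the first identity follows by integrating $(e^{\alpha_iv}F(x+v))'$. In particular, $\mathcal L_iF\ge0$ whenever $g$ is nondecreasing.

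**Lemma 1.** *Let $H=W-\alpha_1Z$ and $G=\alpha_1Y-Y'=\Delta Y-W$.*

(a) *On $x<b$, we have $\mathcal L_1W(b-\cdot)=\mathcal L_1Y(b-\cdot)=0$ and $\mathcal L_1Z(b-\cdot)=1$.*

(b) *On $(0,\infty)$, $H'>0$. Also $H(r)\sim\alpha_1r/\mu$ as $r\to\infty$. For $r\ge0$, the function $e^{-\alpha_1r}W(r)$ is at most $H(r)$ and increases strictly to $w$.*

(c) *We have $0<G\le\Delta/c$, and $e^{-\alpha_1r}Y(r)$ decreases strictly to $w/\Delta$. In particular, $W/Y$ is strictly increasing on $[0,\infty)$.*

(d) *Use both servers from level $x\in(0,b)$ until the exit time $\sigma$ of $(0,b)$. With $p=\mathbf P(Q_\sigma=0)$,*

$$p=\frac{W(b-x)}{W(b)},\qquad \mathbf E\sigma=pZ(b)-Z(b-x),$$

$$\mathbf E[e^{-\alpha_0Q_\sigma};Q_\sigma\ge b]=ce^{-\alpha_0b}\big(Y(b-x)-pY(b)\big).$$

*Moreover, $Z/W$ increases strictly from $0$ to $1/\alpha_1$ on $(0,\infty)$.*

*Proof.* In the fluid model, for $r\ge0$,

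$$H(r)=2r,\qquad Y(r)=\frac1\mu\Big(\frac{e^{\alpha_1r}}\Delta+\frac1{\alpha_0}\Big),\qquad G(r)=\frac\Delta c .$$

Parts (a)–(c) follow by substitution.

In the Poisson model, $W(0)=1$ and $W'(r)=R_1(W(r)-W(r-1))$ for $r>0$. This equation and its integral give (a) for $W$ and $Z$. Since $Y'=\alpha_0Y+W$, the function $\Xi(r)=Y'(r)-R_1(Y(r)-Y(r-1))$ satisfies $\Xi'=\alpha_0\Xi$ on $(0,\infty)$. Also $\Xi(0+)=1+\gamma_1(\alpha_0)/c=0$. This proves (a).

By (a) and (11), for $r\ge0$,

$$H(r)=1+\int_0^1H(r-v)\eta_1(v)\,dv,\qquad G(r)=\int_0^1G(r-v)\eta_1(v)\,dv .$$

Thus $H$ is the renewal function, including the atom at zero, of the density $\eta_1$. This density is positive on $(0,1)$ and has mean $\mu/\alpha_1$. The claims about $H$ follow, using the elementary renewal theorem. Since $H'=W'-\alpha_1W$,

$$e^{-\alpha_1r}W(r)=\int_{[0,r]}e^{-\alpha_1v}\,dH(v)\ \uparrow\ \frac1{1-R_1e^{-\alpha_1}}=w .$$

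This proves (b). Iterating the equation for $G$ until the argument becomes negative expresses $G(r)$ as an average of values $G(v)=\Delta e^{\alpha_0v}/c$ with $v<0$. This bounds $G$, and the rest of (c) follows from the two expressions for $G$.

In both models, the formulas in (d) follow from (a) by optional stopping. In the Poisson model a jump lands exactly at $b$ with probability zero, so the value $W(0)$ plays no role. The inequality $\mathbf E\sigma>0$ says that $Z/W$ is strictly increasing. Its limit at zero is immediate, and its limit at infinity follows from $H/W\to0$. ∎

**Lemma 2.** *Theorem 1(a) holds, and $a_j,b_j,A_j$ are continuous in $T$. The function $h_j(x)=e^{\alpha_0x}U_{b_j}(x)$ decreases from $\lambda$ to $A_j$ on $[0,a_j]$, increases to $A_{j-1}$ on $[a_j,b_j]$, and is constant afterwards. Moreover, for $x\ge0$,*

$$\Phi(T)e^{-\alpha_0x}\le U_T(x)\le U_{b_{j+1}}(x)\le U_{b_j}(x).$$

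*Proof.* Since $(Y-Z)'=\alpha_0Y$,

$$\kappa(b)=\frac{\alpha_0}{Y(b)}\int_T^bY(v)\,dv,\qquad \kappa'=\alpha_0-\kappa\frac{Y'}{Y},\qquad \Phi'(b)=\frac{e^{\alpha_0b}\kappa(b)W(b)}{cY(b)} .$$

Hence $\Phi$ is strictly increasing on $[T,\infty)$. It is unbounded because $1-\kappa\ge Z/Y\to1-\theta$. Also $\Phi(T)=e^{\alpha_0T}/c<\lambda$, because $Y(v)>e^{\alpha_0v}/c$ for $v>0$.

By (7), $U_b(0)=\lambda$, and $U_b(x)=\Phi(b)e^{-\alpha_0x}$ for $x\ge b$. Differentiation gives

$$g_b(x):=U_b'(x)+\alpha_0U_b(x)=\kappa(b)W(b-x)-\alpha_0Z(b-x),\tag{12}$$

$$\partial_bU_b(x)=\kappa(b)Y(b-x)\Big(\frac{W(b)}{Y(b)}-\frac{W(b-x)}{Y(b-x)}\Big),\tag{13}$$

$$\partial_bg_b(x)=\kappa(b)\Big(W'(b-x)-W(b-x)\frac{Y'(b)}{Y(b)}\Big)\qquad(x<b).\tag{14}$$

For $b>T$ and $x>0$, expression (13) is positive by Lemma 1(c). Expression (14) is positive because $W'>\alpha_1W$ and $Y'<\alpha_1Y$. Since $\kappa(T)=0$, we have $g_T\le0$, and so $e^{\alpha_0x}U_T(x)\ge\Phi(T)$.

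Suppose that $\Phi(T)<A_{j-1}\le\lambda$. Then $b_j>T$ exists and is unique. By Lemma 1(d), the ratio $g_{b_j}(x)/W(b_j-x)$ is strictly increasing on $[0,b_j)$, and it is positive near $b_j$. It must change sign, because $h_j'=e^{\alpha_0x}g_{b_j}$ and $h_j(0)=\lambda\ge h_j(b_j)$. This gives a unique $a_j$, the stated shape of $h_j$, and $A_j<A_{j-1}$. By (13),

$$A_j>e^{\alpha_0a_j}U_T(a_j)\ge\Phi(T),$$

so the induction continues. The sequence $b_j$ is strictly decreasing, and (13) orders the functions $U_{b_j}$. Each threshold is the unique sign change of a function that is continuous in $T$. Hence the thresholds and the $A_j$ are continuous in $T$.

Write $r_j=b_j-a_j$ and $s_j=b_j-T$. The monotonicity of $e^{-\alpha_1r}Y(r)$ and $e^{-\alpha_1r}W(r)$ gives

$$1-e^{-\alpha_1s_j}<\frac{\kappa(b_j)}\theta=\alpha_1\frac{Z(r_j)}{W(r_j)}<1-e^{-\alpha_1r_j}.\tag{15}$$

Thus $a_j<T$. By (14), $g_{b_j}(a_{j+1})>g_{b_{j+1}}(a_{j+1})=0$, so $a_{j+1}>a_j$.

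Finally, $\int_{a_j}^{b_j}e^{\alpha_0x}g_{b_j}(x)\,dx=A_{j-1}-A_j\to0$, and the integrand is nonnegative. If $\lim b_j>T$, then (12) bounds it away from zero on an interval of fixed length, which is a contradiction. Hence $b_j\to T$. It follows that $\kappa(b_j)\to0$ and $r_j\to0$. ∎

Define $M_0(x)=\lambda e^{-\alpha_0x}$ and, for $j\ge1$,

$$M_j(x)=\begin{cases}U_{b_j}(x),&x\le a_j,\\ A_je^{-\alpha_0x},&x\ge a_j.\end{cases}$$

We write $M_j(x;T)$ when the parameter matters.

**Lemma 3.** *Every $\pi\in\Pi_k$ satisfies $J^\pi(D)+\lambda p^\pi(D)\ge M_k(D)$, with equality for $\pi_k^T$. Every policy satisfies $J^\pi(D)+\lambda p^\pi(D)\ge U_T(D)$. Moreover, $M_k(D)\downarrow U_T(D)$.*

*Proof.* We first verify that

$$M_j\le U_{b_j}\le M_{j-1},\qquad 1+\mathcal L_1U_{b_j}\ge0,\qquad \mathcal L_0M_j\ge0.\tag{16}$$

The shape of $h_j$ gives $M_j\le U_{b_j}$ and $U_{b_1}\le M_0$. For $j\ge2$, Lemma 2 gives $U_{b_j}\le U_{b_{j-1}}=M_{j-1}$ on $[0,a_{j-1}]$. In particular, $h_j(a_{j-1})\le A_{j-1}$. The shape of $h_j$ then gives $h_j\le A_{j-1}$ on $[a_{j-1},\infty)$.

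For any $b\ge T$, the quantity $1+\mathcal L_1U_b$ vanishes below $b$, by Lemma 1(a). Above $b$, it equals $1-(1-\kappa(b))e^{-\alpha_0(x-b)}\ge0$.

The function $M_j'+\alpha_0M_j$ vanishes above $a_j$. Below $a_j$, it equals

$$-W(b_j-x)\Big(\alpha_0\frac{Z(b_j-x)}{W(b_j-x)}-\kappa(b_j)\Big),$$

which is minus a product of two nonnegative decreasing functions. It is therefore nondecreasing, and (11) completes the proof of (16).

All these functions are bounded, equal $\lambda$ at zero, and vanish at infinity. They are Lipschitz and piecewise $C^1$ in the Poisson model, and $C^1$ and piecewise $C^2$ in the fluid model. Dynkin's formula therefore applies. Under any policy, $Q_t\to\infty$ on $\{\tau_0=\infty\}$, so bounded and monotone convergence extend the resulting inequalities to infinite stopping times.

Take $\pi\in\Pi_k$, replace each switching time by its minimum with $\tau_0$, and set $\sigma_0'=0$. For $j=k-i+1$, (16) gives

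$$\mathbf EM_j(Q_{\sigma_{i-1}'})\le\mathbf EM_j(Q_{\sigma_i})\le\mathbf EU_{b_j}(Q_{\sigma_i})\le\mathbf E\int_{\sigma_i}^{\sigma_i'}dt+\mathbf EM_{j-1}(Q_{\sigma_i'}).$$

Sum over $i$ and use $\mathbf EM_0(Q_{\sigma_k'})=\lambda p^\pi(D)$. This proves the lower bound.

The policy $\pi_k^T$ waits only where $\mathcal L_0M_j=0$, and it stays connected only where $1+\mathcal L_1U_{b_j}=0$. It connects where $M_j=U_{b_j}$ and disconnects where $U_{b_j}=M_{j-1}$. Hence it attains equality.

The function $g_T=-\alpha_0Z(T-\cdot)$ is nondecreasing. Thus $\mathcal L_0U_T\ge0$, and we saw above that $1+\mathcal L_1U_T\ge0$. Dynkin's formula now gives the bound for arbitrary policies. Finally, $U_T(D)\le M_k(D)\le U_{b_k}(D)\to U_T(D)$, and $M_k$ decreases in $k$ by (16). ∎

**Proof of Theorem 1.** Part (a) is contained in Lemma 2.

Let $P_k(T)$ be the interruption probability of $\pi_k^T$. By Lemma 1(d) and the strong Markov property, it is a continuous function of the thresholds, and hence of $T$. By (5), its lower limit as $T\to0$ is at least $e^{-\alpha_0D}$.

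Consider next the safe policy with threshold $S>D$. It belongs to $\Pi_1$, has a finite cost $J_S$, and has interruption probability at most $e^{-\alpha_1D}+e^{-\alpha_0S}$. Lemma 3 gives

$$P_k(T)\le J_S/\lambda+e^{-\alpha_1D}+e^{-\alpha_0S}.$$

Since $S$ is arbitrary and $\lambda\to\infty$, the upper limit of $P_k(T)$ as $T\to\infty$ is at most $e^{-\alpha_1D}$. Thus $P_k(T_k)=\epsilon$ for some $T_k$. Lemma 3 yields

$$V_k\ge M_k(D;T)-\lambda\epsilon,\qquad V\ge U_T(D)-\lambda\epsilon\qquad\text{for all }T>0.\tag{17}$$

The first bound is attained by $\pi_k^T$ at $T=T_k$. This proves (b).

Both limits above are uniform in $k$. Hence a subsequence of $T_k$ converges to some $T_*\in(0,\infty)$. For $k\ge m$, we have $V_k\le M_m(D;T_k)-\lambda(T_k)\epsilon$. Let $k\to\infty$ along the subsequence, and then let $m\to\infty$. This gives

$$\lim_kV_k\le U_{T_*}(D)-\lambda(T_*)\epsilon\le V .$$

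Since $V_k\ge V_{k+1}\ge V$, part (c) follows. ∎

## Appendix B: Asymptotic Analysis of the Cost

Constants in this appendix depend only on the model and the rates. We retain the notation $r_j=b_j-a_j$ and $s_j=b_j-T$. By (8), $\nu(r_j)=1-\kappa(b_j)$.

**Lemma 4.** *The map $f$ is well defined. Both $f$ and $d(y)=y-f(y)$ are strictly increasing and $1$-Lipschitz, and they vanish at zero. As $y\to\infty$,*

$$f(y)=\log(\Gamma y)+o(1).\tag{18}$$

*As $y\to0$,*

$$d(y)\sim\frac c\Delta\,y\quad\text{(Poisson)},\qquad d(y)\sim\frac23\sqrt{8\theta}\;y^{3/2}\quad\text{(fluid)}.\tag{19}$$

*Proof.* By Lemma 1(d), $q=W/H$ increases strictly from $1$ to $\infty$. Since $\nu=1-\theta+\theta/q$,

$$\varphi=(1-\theta)q^\theta+\theta q^{\theta-1},\tag{20}$$

and this also increases strictly from $1$ to $\infty$. We have $\psi(0+)=1$. Using $Y'=\alpha_0Y+W$ and $\nu W=W-\alpha_0Z$, we find

$$\psi'=c\theta e^{-\alpha_0r}q^{\theta-1}\frac{ZG}{W}\,q',\qquad \Big(\frac\psi\varphi\Big)'=ce^{-\alpha_0r}\frac{Z}{\nu^2}\,\nu' .\tag{21}$$

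So $\psi$ and $\varphi/\psi$ increase strictly, and hence so do $f$ and $d$. Since their sum is the identity, both are $1$-Lipschitz.

Put $y=\log\varphi(r)/(1-\theta)$. As $r\to\infty$, Lemma 1 gives $y\sim\alpha_0r/(1-\theta)$. The identity $\Delta(\nu Y-Z)=H+\nu G$ gives

$$\psi(r)=\frac c\Delta\Big(\frac{e^{-\alpha_1r}W}{H}\Big)^\theta(H+\nu G)\sim\frac c\Delta\,w^\theta\Big(\frac{\alpha_1r}\mu\Big)^{1-\theta}.$$

These two relations prove (18).

As $r\to0$, (20) gives $y\sim\frac12\alpha_0\alpha_1(Z/W)^2$. We obtain $d(y)=\log(\varphi/\psi)/(1-\theta)$ by integrating the second identity in (21).

In the Poisson model, $Z\sim r$ and $(Z/W)'\to1$. Hence

$$y\sim\frac{\alpha_0\alpha_1r^2}2,\qquad d(y)\sim\frac{c\alpha_0r^2}{2(1-\theta)} .$$

In the fluid model, $Z\sim r^2$ and $(Z/W)'\to1/2$. Hence

$$y\sim\frac{\alpha_0\alpha_1r^2}8,\qquad d(y)\sim\frac{c\alpha_0r^3}{6(1-\theta)}=\frac{\alpha_0^2\alpha_1r^3}{12}.$$

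Eliminating $r$ proves (19). ∎

In particular, $0<f(y)<y$ for $y>0$, so $f^k\to0$ uniformly on bounded sets.

Lemma 1 also gives

$$\lambda\ge\frac{\theta w}{\Delta}e^{\alpha_1T}\quad\text{for all }T,\qquad \lambda\sim\frac{\theta w}\Delta e^{\alpha_1T}\quad\text{as }T\to\infty.\tag{22}$$

Since $\Phi(b_1)=\lambda$ and $0<\kappa(b_1)<\theta$ by (15),

$$c\lambda\le e^{\alpha_0b_1}\le\frac{c\lambda}{1-\theta}.\tag{23}$$

Thus, as $T\to\infty$, we have $b_j\le b_1=O(T)$ and $r_1>s_1\to\infty$.

Define the positive decreasing sequence

$$y_j=y_j(T)=\frac1{1-\theta}\log\frac{A_j}{\Phi(T)} .$$

By (22), $y_0=\alpha_1T+O(1)$.

**Lemma 5.** *For large $T$ and all $j\ge1$,*

$$y_j=y_{j-1}-d\big((1+\delta_j)y_{j-1}\big),\qquad\text{where }0\le\delta_j\le Ce^{-\alpha_1T}.\tag{24}$$

*Consequently, $\sup_k|y_k-f^k(y_0)|\to0$ as $T\to\infty$.*

*Proof.* Drop the index from $b_j,r_j,s_j$. Put $z=\log q(r)$ and $\tilde y=\log\varphi(r)/(1-\theta)$. By (7) and (8),

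$$\frac{A_j}{A_{j-1}}=\frac{\psi(r)}{\varphi(r)},\qquad \frac{A_{j-1}}{\Phi(T)}=\nu(r)e^{\alpha_0s}.$$

Therefore

$$y_j=y_{j-1}-d(\tilde y),\qquad \tilde y-y_{j-1}=\frac\theta{1-\theta}(z-\alpha_1s).\tag{25}$$

Let $I=Y(T)^{-1}\int_T^bG(v)\,dv=O(se^{-\alpha_1T})$. From $Y'=\alpha_1Y-G$ we obtain

$$e^{-z}=1-\frac{\kappa(b)}\theta=\frac{Y(T)}{Y(b)}(1-I),\qquad \log\frac{Y(b)}{Y(T)}=\alpha_1s-\int_T^b\frac{G(v)}{Y(v)}\,dv .$$

It follows that

$$z-\alpha_1s=\big[-\log(1-I)-I\big]+\frac1{Y(T)}\int_T^bG(v)\Big(1-\frac{Y(T)}{Y(v)}\Big)dv .$$

Both terms are nonnegative. Since $s=O(T)$, the first is at most $I^2$ for large $T$. In the second, $1-Y(T)/Y(v)\le1-e^{-\alpha_1(v-T)}$. Hence

$$0\le z-\alpha_1s\le Ce^{-\alpha_1T}\min(s,s^2).$$

By (20), $\tilde y$ is at least a positive constant times $\min(z,z^2)$. Since $z\ge\alpha_1s$, relation (25) implies (24).

The Lipschitz bounds in Lemma 4 now give $|y_k-f^k(y_0)|\le Cky_0e^{-\alpha_1T}$. This tends to zero uniformly over $k\le T$. By (18), $O(\log T)$ iterations of $f$ bring $y_0$ into a fixed bounded set, so $f^{\lfloor T\rfloor}(y_0)\to0$. Both sequences are positive and decreasing, which settles the range $k>T$. ∎

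The next lemma separates the Lagrangian value into its two terms.

**Lemma 6.** *Let $J$ and $p$ be the cost and the interruption probability of $\pi_k^T$.*

(a) *If $D<a_k$, then $p<C_0e^{-\alpha_1D}$.*

(b) *As $T\to\infty$, uniformly in $k\ge1$ and $D\ge a_k$,*

$$J\sim(1-\theta)M_k(D),\qquad \lambda p\sim\theta M_k(D).$$

*Proof.* For $x<b$, differentiation of (7) gives

$$U_b'(x)+\alpha_1U_b(x)=g_b(x)+\Delta U_b(x)=H(b-x)+(1-\kappa(b))G(b-x)>0.\tag{26}$$

(a) By (26), $e^{\alpha_1x}U_{b_k}(x)$ is strictly increasing, and $\Delta U_{b_k}(a_k)\le H(r_k)+G(r_k)$. By (15), $e^{\alpha_1s_k}\le W(r_k)/H(r_k)$. Since $a_k=T+s_k-r_k$ and $\lambda p\le U_{b_k}(D)$, Lemma 1 gives

$$\lambda pe^{\alpha_1D}<e^{\alpha_1a_k}U_{b_k}(a_k)\le\frac{e^{\alpha_1T}}\Delta e^{-\alpha_1r_k}W(r_k)\Big(1+\frac{G(r_k)}{H(r_k)}\Big)\le\frac{e^{\alpha_1T}}\Delta\Big(w+\frac\Delta c\Big).$$

Now divide by the lower bound in (22).

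(b) Connection $j$, if it is opened, starts exactly at $a_j$. Let $\omega_j$ be the probability that it is opened. Given that it is opened, let $t_j$ be its mean duration and $p_j$ the probability of interruption during it. Lemma 1(d), (8) and (26) give

$$\alpha_0t_j=-p_jg_{b_j}(0)=p_j\big(\Delta\lambda-O(T)\big).$$

Thus $t_j\sim\frac{1-\theta}\theta\lambda p_j$, uniformly in $j$.

Given that the last connection is opened, let $p_0$ be the probability that it closes and an interruption follows. By (23), $\lambda p_0\le\lambda e^{-\alpha_0b_1}\le1/c$. On the other hand, Lemma 3 and (26) give

$$t_1+\lambda p_1+\lambda p_0=U_{b_1}(a_1)\ge H(r_1)/\Delta\to\infty .$$

Hence $\lambda p_0=o(t_1)$. Since

$$J=\sum_{j=1}^k\omega_jt_j,\qquad p=\sum_{j=1}^k\omega_jp_j+\omega_1p_0,$$

we obtain $J\sim\frac{1-\theta}\theta\lambda p$. The identity $J+\lambda p=M_k(D)$ completes the proof. ∎

**Proof of Theorem 2.** Take $T=T_k$ from Theorem 1(b). By (9) and Lemma 6(a), we have $D\ge a_k$. Then (5) gives $\alpha_1T>\alpha_1a_k\ge\ell$. Hence $T_k\to\infty$ uniformly in $k$, and all the following estimates are uniform in $k$.

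Lemma 6(b) gives

$$\lambda\epsilon\sim\theta A_ke^{-\alpha_0D},\qquad V_k\sim\frac{1-\theta}\theta\lambda\epsilon.\tag{27}$$

Since $A_k/\lambda=e^{(1-\theta)(y_k-y_0)}$, the first relation implies $\ell=y_0-y_k+O(1)$. By Lemma 5 and (18), $0<y_k\le y_1=O(\log y_0)$. Thus

$$y_0(T_k)\sim\ell.\tag{28}$$

By (18), $f(y_0)-f(\ell)\to0$. Lemma 5 and the Lipschitz property then give $y_k(T_k)=f^k(\ell)+o(1)$.

By (22),

$$A_k=\frac{e^{\alpha_0T}}ce^{(1-\theta)y_k}\sim\frac1c\Big(\frac{\Delta\lambda}{\theta w}\Big)^\theta e^{(1-\theta)y_k}.$$

Substituting this in the first relation of (27) and solving for $\lambda$ gives

$$\lambda\sim\frac\theta c\chi^{-\theta/(1-\theta)}e^{\ell+y_k}.$$

Therefore

$$V_k=C_*\epsilon\exp\big(\ell+f^k(\ell)+o(1)\big),\qquad\text{uniformly in }k .$$

For each $(D,\epsilon)$, let $k\to\infty$ and use Theorem 1(c). This gives $V\sim C_*\epsilon e^\ell$, and division proves the second claim. ∎

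**Proof of Theorem 3.** Write $\ell_j=\log_{(j)}\ell$ and $K=|\log\Gamma|+2$. By (18), there is a constant $L\ge e^{2K}$ such that

$$|f(y)-\log t|\le K\qquad\text{whenever }t\ge L\text{ and }t/2\le y\le2t .$$

Let $j_0$ be the first index with $\ell_{j_0}<L$. Then $j_0=\log^*\ell+O(1)$ and $\ell_{j_0}\ge2K$. By induction, every $y\in[\ell/2,2\ell]$ satisfies

$$|f^j(y)-\ell_j|\le K\quad(1\le j\le j_0),\qquad f^{j_0}(y)\in[K,2L].\tag{29}$$

(a) Here $k\le j_0$ eventually, and $\ell_{k-1}\to\infty$. Thus $f^{k-1}(\ell)\sim\ell_{k-1}$, and (18) gives $\exp f^k(\ell)\sim\Gamma\ell_{k-1}$. Apply Theorem 2.

(b) Here $k-j_0$ is bounded. By (29) and Lemma 4, $f^k(\ell)$ stays in a compact subset of $(0,\infty)$. Apply Theorem 2 again.

(c) The error term in Theorem 2 is too large for this part, so we return to (24). We claim that, uniformly over $T$ with $y_0(T)\in[\ell/2,2\ell]$,

$$y_k(T)=\Big(1-\frac c\Delta+o(1)\Big)^n\quad\text{(Poisson)},\qquad y_k(T)\sim\frac9{8\theta n^2}\quad\text{(fluid)}.\tag{30}$$

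Fix $\zeta>0$. For each fixed $i$, Lemma 5 and (29) give

$$\tfrac12f^i(K)\le y_{j_0+i}(T)\le2f^i(2L)$$

once $\ell$ is large. The upper bound tends to zero as $i\to\infty$. By (19) and (24), we can therefore fix $i$ so that, for large $\ell$ and all $j>j_0+i$,

$$\Big|\frac{y_j}{y_{j-1}}-\Big(1-\frac c\Delta\Big)\Big|\le\zeta\quad\text{(Poisson)},\qquad \Big|y_j^{-1/2}-y_{j-1}^{-1/2}-\frac{\sqrt{8\theta}}3\Big|\le\zeta\quad\text{(fluid)}.$$

Multiply the ratios, or sum the differences, over the $n+O(1)$ indices from $j_0+i+1$ to $k$. The starting value is bounded away from zero and infinity, and $\zeta$ is arbitrary. This proves (30).

It remains to pass to the constrained cost. By (28), estimate (30) applies at $T_m$ for every $m$. Relation (17), the bound $U_T(D)\ge\Phi(T)e^{-\alpha_0D}$ and Lemma 6(b) give

$$V_k-V\le M_k(D;T_k)\big(1-e^{-(1-\theta)y_k(T_k)}\big)\le(1+o(1))\,y_k(T_k)\,V_k .$$

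Since $y_k(T_k)\to0$, it follows that $V_k/V-1\le(1+o(1))y_k(T_k)$.

For the lower bound, let $m=\log^*\ell+n^2$. By (30), $y_m(T_m)=o(y_k(T_m))$. At the parameter $T_m$, we have $D\ge a_m>a_k$. Hence (17) and Lemma 6(b) give

$$\begin{aligned}V_k-V\ge V_k-V_m&\ge M_k(D;T_m)-M_m(D;T_m)\\&\ge(1-\theta)\big(y_k(T_m)-y_m(T_m)\big)M_m(D;T_m)\\&\ge(1-o(1))\,y_k(T_m)\,V .\end{aligned}$$

Applying (30) to both bounds proves (c). ∎
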